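# Affordable Measurement Noise for Nominal Performance Recovery under Large Gain Uncertainty: Tight Limits for Linear and Nonlinear Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A disturbance observer (DOB) can make a minimum phase plant follow its nominal trajectory under large uncertainty in the high-frequency gain, provided that the measurement is accurate enough. This paper determines how accurate it must be. We consider single-input single-output error dynamics of relative degree $\nu\ge2$ with zero initial error, unconstrained input, and a bounded lumped perturbation. The gain is known up to a factor $\rho$ and may vary at a bounded relative rate. For every $\rho$ and every rate, we find the largest affordable noise amplitude up to constants depending only on $\nu$, both for linear controllers and for arbitrary causal controllers. If the gain is constant, its uncertainty divides the affordable noise of the best linear controller by $\rho^{(\nu-1)/2}$. A Q-filter attains this level, and no time-varying or infinite-dimensional linear controller improves its order. The best nonlinear controller loses only the factor $(1+\ln\rho)^{\nu-1}$. If the gain varies arbitrarily, both classes lose $\rho^{\nu-1}$. The same noise levels are also sufficient for nonlinear minimum phase plants whose unknown initial state lies in a known bounded set.

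## I. Introduction

A main attraction of the Q-filter-based disturbance observer (DOB) is its tolerance of uncertainty. For a minimum phase plant with known relative degree and known sign of the high-frequency gain, a suitable Q-filter gives robust stability over an arbitrarily large bounded parameter set [1]. With a saturation, it also recovers the nominal transient [2]. Both properties require a high bandwidth, which exposes the loop to measurement noise.

Kim and Shim [3] showed that, for a given DOB and given tolerances, there is a noise level below which an interval of Q-filter time constants guarantees nominal performance recovery. Their condition is sufficient, and it depends on the uncertain gain through Lyapunov matrices that are not known explicitly. It therefore leaves open how much sensor accuracy the gain uncertainty really costs, and whether a different controller would pay less.

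This is an instance of what Horowitz called the *cost of feedback* [4]. Oscillating adaptive loops and other special compensators were proposed to reduce it [5], [6]. Later, Miller [7] showed that a linear periodic controller can give nearly exact model following under large uncertainty. Its noise gain was studied for relative degree one in [8]. For a DOB of fixed filter shape, the $H_\infty$-optimal time constant was recently computed in [9]. These works treat particular structures. We know of no result that gives the least cost of gain uncertainty over all linear controllers, or over all controllers.

In this paper, we determine both. Let $\nu\ge2$ be the relative degree, $\varepsilon$ the tolerance on the state error, $M\ge\varepsilon$ the bound on the lumped perturbation, and $\omega_0=M/\varepsilon$. Let $\rho$ be the ratio of the extreme gains. For the error dynamics of Section II, which start at zero and have no input constraint, the largest affordable noise amplitude is of order $\varepsilon/\Omega^{\nu-1}$, with $\Omega$ as follows.

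| Gain $g$ | Linear controllers | All causal controllers |
|---|---|---|
| constant | $\omega_0\sqrt\rho$ | $\omega_0(1+\ln\rho)$ |
| $\lvert\dot g\rvert/g\le\gamma$, where $\gamma\le\rho\omega_0$ | $\sqrt{\rho\omega_0(\omega_0+\gamma)}$ | $\omega_0(1+\ln\rho)+\gamma$ |
| arbitrarily varying | $\rho\omega_0$ | $\rho\omega_0$ |

Thus a properly shaped Q-filter is order-optimal among all linear controllers, and periodic designs cannot improve on it. Adaptation replaces a power of $\rho$ by a power of $\ln\rho$, and its advantage disappears when the gain varies at the rate $\rho\omega_0$.

Several ingredients are known. At fixed $\rho$, the order $\varepsilon^\nu$ is the accuracy of homogeneous sliding mode control [10]. Lower bounds based on indistinguishable measurements are standard for differentiators [11], [12]. For time-invariant loops with constant gain, the square root is suggested by Bode's gain–phase relation [13]. It also appears in the heavy-ball method [14] and in the polynomial lower bounds for it [15]. Wu et al. [16] relate these to gain margins and show that periodic control does not improve the margin of certain strictly causal discrete-time plants. Regulating the amplitude of a probing response is the classical idea of oscillating adaptive loops [5].

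The contribution is the matching bounds in $\rho$ and $\gamma$. The main step concerns linear controllers, for which we assume no transfer function, sampling period, or state dimension. We show that noise tolerance alone makes the closed-loop response an entire function of the gain, with controlled growth.

Section II formulates the problem, and Section III derives the limits shared by all controllers. Section IV contains the main theorem, the limit of linear controllers, and the designs. Section V gives concluding remarks.

*Notation:* We write $n:=\nu-1$. The pair $(A_\nu,B_\nu)$ is the chain of $\nu$ integrators, $[a;b]$ is a stacked vector, and $\|\cdot\|$ is the Euclidean norm. For a signal $x$, $\|x\|_t$ is the supremum of $|x|$ on $[0,t]$ (the essential supremum for derivatives), and $Ix(t):=\int_0^tx$. Transfer functions act from zero initial state, and their *gain* is the induced $L^\infty$ norm.

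## II. Problem Formulation

### A. Plant and nominal closed-loop system

Consider the plant
$$\dot x=A_\nu x+B_\nu\big(f(t,x,z)+g(t)u\big),\qquad \dot z=Sz+Gx_1,\qquad y=x_1,\tag{1}$$
where $S$ is Hurwitz and $y+v$ is measured. The function $f$ collects the unknown dynamics and the disturbances, including an input disturbance multiplied by $g$. The plant of [3] has this form with constant $g$.

The nominal closed-loop system, driven by a bounded reference $r$, is
$$\dot{\bar\chi}=\mathbf A\bar\chi+\mathbf Br,\qquad\bar\chi=[\bar x;\bar\vartheta],\qquad\bar x(0)=x(0),\tag{2}$$
where $\mathbf A$ is Hurwitz. Its first block is $\dot{\bar x}=A_\nu\bar x+B_\nu\bar a$, with $\bar a$ linear in $(\bar\chi,r)$. The state $\bar\vartheta$ contains the nominal zero dynamics and the outer-loop controller.

With $w:=f-\bar a$, the recovery error $e:=x-\bar x$ satisfies
$$\dot e=A_\nu e+B_\nu(gu+w),\qquad e(0)=0,\qquad m=e_1+v.\tag{3}$$
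The signal $w$ is bounded as long as $e$ is, and $m$ is available if $x(0)$ is known. We therefore work with (3). Section IV-C returns to (1) with unknown $x(0)$.

*Assumption 1:* The signals $g,w,v$ are measurable, and for all $t,t'\ge0$,
$$|w(t)|\le M,\qquad|v(t)|\le\mu,\qquad1\le g(t)\le\rho,\qquad|\ln g(t)-\ln g(t')|\le\gamma|t-t'|.$$

Such a triple $(g,w,v)$ is called *admissible*. The case $\gamma=0$ is a constant unknown gain, and $\gamma=\infty$ removes the last condition. A gain interval $[g^-,g^+]$ with $g^->0$ is reduced to $[1,g^+/g^-]$ by scaling $u$.

### B. Classes of controllers

A *controller* is a causal map $\mathcal C$ from locally bounded measurable signals $m$ to locally integrable signals $u$. It is *linear* if
$$\mathcal Cm=u^\circ+\mathcal Km,$$
where $\mathcal K$ is linear and $u^\circ$ is a fixed feedforward signal. Time variation, sampling, and infinite memory are allowed. The DOB loop of [3] is linear in this sense as long as its saturation is inactive.

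A *run* on $[0,T]$ is a solution of (3) with $u=\mathcal Cm$ on that interval. A triple that is admissible on $[0,T]$ extends to an admissible triple on $[0,\infty)$. We use this without further mention.

### C. Performance metric and problem statement

A controller *affords* the noise level $\mu$ if, for every admissible triple and every $T$, a run on $[0,T]$ exists and every such run satisfies
$$\|e(t)\|\le\varepsilon,\qquad0\le t\le T.\tag{4}$$

*Problem 1:* Determine the supremum $\mu^*_{\rm all}$ of the noise levels afforded by some controller, and the supremum $\mu^*_{\rm lin}$ of those afforded by some linear controller.

We assume $\nu\ge2$. For $\nu=1$, the law $u=-2(M/\varepsilon)m$ affords $\varepsilon/2$ for every $\rho$.

Let $0<\varepsilon\le M$ and $\omega_0:=M/\varepsilon$. The change of variables
$$\tilde t=\omega_0t,\qquad\tilde e_i=\frac{\omega_0^{\nu-i}}{\varepsilon}e_i,\qquad\tilde u=\frac uM,\qquad\tilde w=\frac wM,\qquad\tilde v=\frac{\omega_0^n}{\varepsilon}v\tag{5}$$
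preserves (3) and linearity. It replaces $(M,\gamma,\mu)$ by $(1,\gamma/\omega_0,\omega_0^n\mu/\varepsilon)$. Moreover, $|e_\nu|=\varepsilon|\tilde e_\nu|$ and $\|e\|\le\varepsilon\|\tilde e\|$. Propositions 1–3 below are stated in these normalized variables, without tildes.

## III. Noise Limits Shared by All Controllers

The converse results use only the following consequence of (4).

**(H)** $M=1$, $\mu>0$, runs exist for all admissible triples, and every run satisfies $|e_\nu|\le1$.

Put $\Lambda:=\mu^{-1/n}$. Under (H), a run with $w\equiv-1$ satisfies
$$|I(gu)(t)-t|\le1,\qquad\text{hence}\qquad|I(gu)(t)|\le3\ \text{ for }t\le2.\tag{6}$$
We also use a Gronwall inequality. If $X\ge0$ is bounded and measurable and $a,b\ge0$, iteration gives
$$X\le a+b^nI^nX\quad\Longrightarrow\quad X(t)\le a\sum_{j\ge0}\frac{(bt)^{nj}}{(nj)!}\le ae^{bt}.\tag{7}$$

*Proposition 1:* Under (H),
$$\text{(a) }\ 1\le4\Lambda,\qquad\text{(b) }\ 1+\ln\rho\le15\Lambda,\qquad\text{(c) }\ \min\{\gamma,\rho\}\le34\Lambda.$$

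*Proof:* Let $u_0$ be the input of a run on $[0,2]$ with $(g,w,v)=(1,-1,0)$.

(a) Keep $u_0$ and change $w$ to $+1$. Then $e_\nu(2)$ changes by $4$, while $e_1$ changes by $2t^\nu/\nu!\le4$. If $\mu\ge4$, the noise can cancel the latter change. This gives a second run with the same input, and one of the two runs violates (H). Hence $\mu<4$, which implies (a).

(b) Feed the controller with $m(t)=-t^\nu/\nu!$. Let $u$ be its output, and put $U=Iu$ and $\xi=I^nU$. For a constant $g\in[1,\rho]$ with $g\|\xi\|_t\le\mu$, this input is a run on $[0,t]$ for the triple $(g,-1,-g\xi)$.

Let $t_*$ be the largest $t\le2$ with $\|\xi\|_t\le\mu$. For $t\le t_*$, choose $g=\min\{\rho,\mu/\|\xi\|_t\}$. By (6),
$$|U(t)|\le\frac3g\le X(t):=\frac3\rho+3\Lambda^nI^n|U|(t).$$
Thus $X\le3/\rho+3\Lambda^nI^nX$ on $[0,t_*]$, and (7) gives $X(t_*)\le(3/\rho)e^{6\Lambda}$.

If $t_*<2$, then $\|\xi\|_{t_*}=\mu$, so $X(t_*)\ge3$. If $t_*=2$, then (6) with $g=1$ gives $X(2)\ge U(2)\ge1$. In both cases $\ln\rho\le\ln3+6\Lambda$, and (b) follows from (a).

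(c) By (a), we may assume $\rho>4$ and $\gamma>0$. For finite $\gamma'\ge0$, let
$$q(t)=\int_0^te^{-\gamma'(t-t')}u_0(t')\,dt'.$$
Since $u_0=\dot q+\gamma'q$ and $Iu_0(2)\ge1$ by (6),
$$\|q\|_2\ge\frac1{1+2\gamma'}.\tag{8}$$
Here $\|q\|_2$ is the supremum on $[0,2]$, as in the Notation.

Take $\gamma'=\min\{\gamma,(\rho-4)/6\}$, and let $|q|$ attain its maximum on $[0,2]$ at $t_1$. By (8), the gain
$$g(t)=1+\frac3{\|q\|_2}e^{\gamma'(t-t_1)}$$
is admissible on $[0,t_1]$. Apply $u_0$ with this gain and $w\equiv-1$. Then $e_\nu(t)$ changes by $3e^{\gamma'(t-t_1)}q(t)/\|q\|_2$, which has magnitude $3$ at $t_1$. Integrating $n$ times shows that $e_1$ changes by at most $3(\gamma')^{-n}$ on $[0,t_1]$.

As in (a), the noise must be unable to cancel this change. Hence $\mu<3(\gamma')^{-n}$, so $\gamma'\le3\Lambda$. Finally, $\min\{\gamma,\rho\}\le6\gamma'+4\le34\Lambda$. ∎

## IV. Affordable Noise for Nominal Performance Recovery

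Define
$$\Omega_{\rm all}:=\min\big\{\omega_0(1+\ln\rho)+\gamma,\ \rho\omega_0\big\},\qquad\Omega_{\rm lin}:=\min\big\{\sqrt{\rho\omega_0(\omega_0+\gamma)},\ \rho\omega_0\big\}.$$

*Theorem 1:* For each $\nu\ge2$ there are constants $c_\nu,C_\nu>0$ with the following property. For the error dynamics (3) under Assumption 1, and for all $\rho\ge1$, $\gamma\in[0,\infty]$, and $0<\varepsilon\le M$,
$$\frac{c_\nu\,\varepsilon}{\Omega_{\rm all}^{\nu-1}}\le\mu^*_{\rm all}\le\frac{C_\nu\,\varepsilon}{\Omega_{\rm all}^{\nu-1}},\qquad\qquad\frac{c_\nu\,\varepsilon}{\Omega_{\rm lin}^{\nu-1}}\le\mu^*_{\rm lin}\le\frac{C_\nu\,\varepsilon}{\Omega_{\rm lin}^{\nu-1}}.$$
The upper bounds remain valid if $w$ is restricted to the two constants $\pm M$. The lower bound on $\mu^*_{\rm lin}$ is attained by a time-invariant controller of order at most $\nu+1$.

In normalized variables, Proposition 1 gives $\Omega_{\rm all}\le49\Lambda$, which is the upper bound on $\mu^*_{\rm all}$. Section IV-A proves the upper bound on $\mu^*_{\rm lin}$, and Section IV-B proves both lower bounds.

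### A. Limit of linear controllers by analytic continuation in the gain

*Proposition 2:* If a linear controller satisfies (H), then
$$\min\{\sqrt{\rho(1+\gamma)},\,\rho\}\le60(n+46)\Lambda.$$

The proof uses the family of gains
$$g_\lambda(t):=1+(\rho-1)\lambda e^{\gamma t},\qquad\lambda\in\mathbb C.$$
This gain is admissible on $[0,t]$ when $\lambda e^{\gamma t}\in[0,1]$. We extend $\mathcal K$ to complex signals by linearity. The noise-free loop with $w\equiv-1$ is then
$$u=u^\circ+\mathcal KI^\nu(g_\lambda u-1).\tag{9}$$

*Lemma 1:* Let a linear controller satisfy (H), with $\rho>1$ and $\gamma<\infty$. For each $\lambda\in\mathbb C$, (9) has a unique solution $u_\lambda\in L^1[0,2]$. The function
$$Y_\lambda(t):=(\rho-1)\int_0^te^{-\gamma(t-t')}u_\lambda(t')\,dt'$$
is entire in $\lambda$, and it is bounded uniformly in $t\in[0,2]$ on bounded sets of $\lambda$. With $\zeta=\lambda e^{\gamma t}$, the following hold.

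(a) If $\zeta\in[0,1]$, then $|\zeta Y_\lambda(t)|\le6$.

(b) For all $\lambda$ and all $t\in[0,2]$,
$$|Y_\lambda(t)|\le6+2|\zeta-1|\Lambda^n\int_0^t\frac{(t-t')^{n-1}}{(n-1)!}e^{-\gamma(t-t')}|Y_\lambda(t')|\,dt'.$$

*Proof:* See Appendix A. □

The square root comes from the following classical estimate near an endpoint of an interval.

*Lemma 2:* Let $H$ be entire and $\alpha\ge0$. Suppose that $|H|\le1$ on $[0,1]$ and $|H(\zeta)|\le e^\alpha$ for $|\zeta|\le3$. Then $|H(\zeta)|\le e^{\alpha\sqrt{|\zeta|}}$ for $|\zeta|\le1$.

*Proof:* Every $\zeta$ equals $\sin^2\theta$ for some $\theta$ with $\operatorname{Im}\theta\ge0$, and
$$|\sin\theta|^2=\sin^2(\operatorname{Re}\theta)+\sinh^2(\operatorname{Im}\theta).$$
Hence $\operatorname{Im}\theta\le\sqrt{|\zeta|}$, and $|\sin^2\theta|\le3$ on the strip $0\le\operatorname{Im}\theta\le1$. On this strip, $H(\sin^2\theta)$ is bounded by $e^\alpha$. On the real axis it is bounded by $1$. Hadamard's three-lines theorem gives $|H(\sin^2\theta)|\le e^{\alpha\operatorname{Im}\theta}$. □

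*Proof of Proposition 2:* If $\rho=1$ or $\gamma>\rho$, the claim follows from Proposition 1. Assume $\rho>1$ and $\gamma\le\rho$, and define
$$\Phi(R):=\sup\{|Y_\lambda(t)|:t\in[0,2],\ |\lambda|e^{\gamma t}\le R\},\qquad\alpha:=\max\{1,\ln(\Phi(3)/2)\}.$$
Both are finite by Lemma 1.

For fixed $t$, the function $H(\zeta)=\zeta Y_{\zeta e^{-\gamma t}}(t)/6$ satisfies the hypotheses of Lemma 2, by Lemma 1(a). The maximum principle for $H(\zeta)/\zeta$ gives
$$\Phi(R)\le\frac6R\,e^{\alpha\sqrt R},\qquad0<R\le1.\tag{10}$$

Next we bound $\alpha$. A large gain in our family was small a short time earlier, so $\Phi(3)$ can be bounded in terms of $\Phi(1/4)$. Let $h=\min\{2,3/\gamma\}$, with $h=2$ if $\gamma=0$, and let $N=\Lambda h$. Fix $\lambda$ and $t_1\le2$ with $|\lambda|e^{\gamma t_1}\le3$, and put $t_2=\max\{0,t_1-h\}$.

Apply Lemma 1(b) for $t\in[t_2,t_1]$, where $|\zeta-1|\le4$, and split the integral at $t_2$. If $t_2>0$, then $h=3/\gamma$, and $|\lambda|e^{\gamma t'}\le3e^{-3}<1/4$ for $t'\le t_2$. By (10), the integral over $[0,t_2]$ is therefore at most
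$$\gamma^{-n}\Phi(1/4)\le24h^ne^{\alpha/2}.$$
Inequality (7), started at $t_2$, now gives
$$\Phi(3)\le\big(6+192N^ne^{\alpha/2}\big)e^{8N}.$$
Since $N^n\le e^{nN}$, we obtain $e^\alpha\le99\,e^{\alpha/2+(n+8)N}$. Hence
$$\alpha\le10+2(n+8)N.\tag{11}$$

Finally, take $R=\alpha^{-2}$ in (10). For $\lambda=0$ the gain is $1$, so (8) applies with $\gamma'=\gamma$. Thus
$$\frac{\rho-1}{1+2\gamma}\le\Phi(0)\le6\exp(1)\,\alpha^2,$$
which implies $\rho\le34(1+\gamma)\alpha^2$. Using (11) and $(1+\gamma)h\le5$,
$$\sqrt{\rho(1+\gamma)}\le6(1+\gamma)\alpha\le60(1+\gamma)+60(n+8)\Lambda.$$
Proposition 1(a) and (c) give $1+\gamma\le38\Lambda$, and the claim follows. ∎

*Remark 1:* The linear limit also applies in steady state. Suppose that a linear controller has unique runs and satisfies (4) only for $t\ge t_s$, with one $t_s$ for all admissible triples. Let $w$ and $v$ vanish before $t_s$, and let $g$ be constant there. Half the difference of the runs for $(g,w,v)$ and $(g,-w,-v)$ is a run of $\mathcal K$ that is at rest until $t_s$ and satisfies (4) afterwards. Theorem 1 applies to this time-shifted controller.

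### B. Explicit design guideline

Let $M=1$. Each design below specifies a frequency $\omega\ge1$ and uses the filter
$$\hat\sigma=\frac{(s+\beta)^n}{(\tau s+1)^\nu}\,m,\qquad\beta=\frac1{150\cdot2^{\nu+2}},\qquad\tau=\frac1{1800\,\nu\,\omega}.\tag{12}$$

**D1 (any $\gamma$).** Take $\omega=\rho$ and $u=-\hat\sigma$.

**D2 ($1+3\gamma\le\rho$).** Take $k=1+3\gamma$, $\omega=\sqrt{\rho k}$, and
$$u=-k\Big(\frac1{s+k}+\frac1\omega\Big)\hat\sigma.$$

**D3 ($\gamma<\infty$).** Take
$$J=\Big\lceil\frac{\ln\rho}{\ln(3/2)}\Big\rceil,\qquad\omega=\max\{60,2J,7\gamma\},\qquad L=\frac1\omega,\qquad h=\frac L\nu,\qquad t_j=2jL.$$
Starting from $\hat g_0=\rho$, apply
$$u(t)=\begin{cases}\omega/\hat g_j,&t_j\le t<t_j+L,\\[2pt]-\omega\,(1+\hat\sigma(t_j))/\hat g_j,&t_j+L\le t<t_{j+1}.\end{cases}$$
Measure the response to the first pulse and update the gain estimate by
$$\hat\kappa_j=\frac L{h^\nu}\sum_{i=0}^\nu(-1)^{\nu-i}\binom\nu im(t_j+ih),\qquad\hat g_{j+1}=\begin{cases}\hat g_j/2,&\hat\kappa_j\le1/4,\\2\hat g_j,&\hat\kappa_j>1/4.\end{cases}$$

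Design D2 makes the loop gain fall at 40 dB per decade between $k$ and $\omega$. Design D3 doubles its probing pulse when the response is small and halves it otherwise.

*Proposition 3:* Let $M=1$ and $\mu\le(\tau/2)^n$. Under each of D1–D3, in its stated range of $\gamma$, runs exist for all admissible triples and satisfy
$$\|e(t)\|\le C_0:=900\cdot2^\nu\beta^{-n},\qquad t\ge0.$$

*Proof:* Runs exist because D1 and D2 give linear differential equations with bounded coefficients, and D3 gives a piecewise constant input. Let $\sigma:=(s+\beta)^ne_1$, which is a linear combination of $e_1,\dots,e_\nu$. Then
$$\dot\sigma=gu+w+\ell,\qquad\ell=\beta\sum_{j=1}^n\Big(\frac s{s+\beta}\Big)^j\sigma.\tag{13}$$
The gains of $s/(s+\beta)$ and $1/(s+\beta)$ are at most $2$ and $1/\beta$. Since $e_i=s^{i-1}(s+\beta)^{-n}\sigma$,
$$\|\ell\|_T\le2^\nu\beta\|\sigma\|_T,\qquad\|e(T)\|\le2^\nu\beta^{-n}\|\sigma\|_T.\tag{14}$$

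Put $F=(\tau s+1)^{-\nu}$, $\delta=\hat\sigma-\sigma$, and $\Delta=\delta/(s+k)$, with $k=1$ for D1 and D3. Then
$$\delta=\frac{F-1}s\,\dot\sigma+F(s+\beta)^nv,\qquad\Delta=\frac{F-1}s\,\frac s{s+k}\,\sigma+F(s+\beta)^{n-1}\frac{s+\beta}{s+k}\,v.$$
The gain of $(F-1)/s=-\tau\sum_{j=1}^\nu(\tau s+1)^{-j}$ is at most $\nu\tau$. The gain of $(s+\beta)/(\tau s+1)$ is at most $2/\tau$, and the gains of $s/(s+k)$ and $(s+\beta)/(s+k)$ are at most $2$. Since $\mu\le(\tau/2)^n$,
$$\|\delta\|_T\le\nu\tau\|\dot\sigma\|_T+1,\qquad\|\Delta\|_T\le2\nu\tau\|\sigma\|_T+\tau.\tag{15}$$

Fix $T$ and define the finite number
$$E:=1+\|\ell\|_T+\|\delta\|_T+\omega\|\Delta\|_T.$$

*Lemma 3:* Under the hypotheses of Proposition 3, each of D1–D3 gives $\|\sigma\|_T\le150E$ and $\|\dot\sigma\|_T\le150\,\omega E$.

*Proof:* See Appendix B. □

Lemma 3, (12), (14), and (15) give
$$E\le2+\omega\tau+150\big(2^\nu\beta+3\nu\tau\omega\big)E\le3+\frac E2.$$
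Hence $E\le6$ for every $T$, and (14) proves the claim. ∎

*Proof of Theorem 1:* The upper bounds follow from Propositions 1 and 2 through (5). Their proofs use only $w\equiv\pm1$.

For the lower bounds, first work with $M=1$. In the linear class, use D2 if $1+3\gamma\le\rho$ and D1 otherwise. Then
$$\omega\le\sqrt3\,\min\{\sqrt{\rho(1+\gamma)},\rho\}.$$
In the class of all controllers, use whichever of D1 and D3 has the smaller $\omega$, taking D1 if $\gamma=\infty$. Then
$$\omega\le60\min\{1+\ln\rho+\gamma,\rho\}.$$

Now apply Proposition 3 through (5), with $\varepsilon/C_0$ in place of $\varepsilon$. This yields (4), and it increases $\Omega_{\rm lin}$ and $\Omega_{\rm all}$ by at most the factor $C_0$, which depends only on $\nu$. ∎

*Remark 2:* Write D1 or D2 as $u=-C(s)m$, and put $Q=C/(s^\nu+C)$. At the level of transfer functions, the law is then the DOB
$$u=-Q(s)\,(s^\nu m-u)$$
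for the nominal model $1/s^\nu$. The filter $Q$ has relative degree $\nu+1$ and satisfies $Q(0)=1$. It is stable because $-Q$ is the bounded map from $v$ to $e_1$ for $g\equiv1$. Thus $\Omega_{\rm lin}$ is both the order of $1/\tau$ in an order-optimal Q-filter and the limit of all linear controllers.

*Remark 3:* The term $\ln\rho$ is the cost of finding the gain once. If $g(0)$ is known within a factor $2$, start D3 from its upper estimate. The proof in Appendix B then holds with $J=0$, so that $\omega=\max\{60,7\gamma\}$.

### C. Recovery from an unknown initial state

*Assumption 2:* In (1), $[x(0);z(0)]$ lies in a known bounded set, and $(S,G)$ lies in a known compact set on which $S$ is Hurwitz. The function $f$ is measurable in $t$ and locally Lipschitz in $(x,z)$, uniformly in $t$. On each bounded set of $(x,z)$, $|f|$ has a known bound independent of $t$. In (2), $\mathbf A$, $\mathbf B$, $r$, and $\bar\vartheta(0)$ are known.

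*Corollary 1:* Let $\nu\ge2$, let Assumption 2 hold, and let $g$ and $v$ satisfy Assumption 1. There are $M\ge1$ and $c_1>0$, depending only on $\nu$ and the data of Assumption 2, such that the following holds for $0<\varepsilon\le1/2$. If $\mu\le c_1\varepsilon/\Omega_{\rm all}^{\nu-1}$, then some controller using only $y+v$ and $r$ achieves
$$\|x(t)-\bar x(t)\|\le\varepsilon,\qquad t\ge0.$$
If $\mu\le c_1\varepsilon/\Omega_{\rm lin}^{\nu-1}$, the controller can be chosen linear.

*Proof:* See Appendix C. □

Conversely, let $x(0)=0$, $\bar\vartheta(0)=0$, $r=0$, and $f\equiv\pm M$. Then (1) is exactly (3) with $w\equiv\pm M$. For any family containing these two plants with all admissible gains, Theorem 1 shows that the orders in Corollary 1 cannot be improved.

## V. Concluding Remarks

We have determined, up to constants depending only on the relative degree, the noise amplitude under which the error dynamics (3) can be kept within a given tolerance. For a constant unknown gain, linear control needs a bandwidth proportional to $\sqrt\rho$, while nonlinear control needs only $1+\ln\rho$. The same formulas show how this difference closes as the gain varies faster. A Q-filter attains the linear limit, so a larger improvement than a constant factor requires nonlinearity.

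The constants were not optimized, and those of the designs are large. The results concern deterministic controllers, worst-case bounded noise, one tolerance for all time, and an unconstrained scalar input. A DOB whose saturation becomes active is covered by the bound for all controllers, but not by the linear one. Input constraints and matrix-valued gains remain open.

## Appendix

### A. Proof of Lemma 1

If $g\ge1$ is smooth and nondecreasing, then $1-1/g$ is nondecreasing with values in $[0,1]$. Integration by parts therefore gives
$$|I((g-1)u)(t)|\le2\|I(gu)\|_t.\tag{16}$$

Fix $t\in(0,2]$, and let $g_*(t')=1+(\rho-1)e^{\gamma(t'-t)}$. This gain is admissible on $[0,t]$. On this interval, consider
$$u=u^\circ+\mathcal K\big[I^\nu(g_*u-1)+v\big].\tag{17}$$
By (H), a solution exists for real $v$ with $|v|\le\mu$. Let $u_*$ be a solution for $v=0$.

If a real $\tilde u$ solves the homogeneous equation, then $u_*+c\tilde u$ is a run for every real $c$. By (6), this forces $\tilde u=0$. By linearity, (17) thus has a unique solution $u_*+\mathcal Rv$ for every bounded measurable complex $v$, and $\mathcal R$ is linear.

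For real $v$ with $\|v\|_{t'}\le\mu$, both $u_*\pm\mathcal Rv$ are runs on $[0,t']$. Subtracting the two instances of (6) and scaling $v$ gives
$$|I(g_*\mathcal Rv)(t')|\le\Lambda^n\|v\|_{t'},\qquad t'\le t.\tag{18}$$
This also holds for complex $v$. Indeed, multiply $v$ by a unimodular constant that makes $I(g_*\mathcal Rv)(t')$ real, and take the real part.

Next we treat a change of gain as noise. With $\zeta=\lambda e^{\gamma t}$, we have
$$g_\lambda-g_*=(\zeta-1)(g_*-1).$$
So $u$ solves (9) on $[0,t]$ if and only if it solves (17) with
$$v=(\zeta-1)I^nW,\qquad W:=I((g_*-1)u).$$
Consequently, the solutions of (9) correspond one-to-one, through $u=u_*+(\zeta-1)\mathcal RI^nW$, to the continuous solutions of
$$W=W_*+(\zeta-1)\mathcal VW,\tag{19}$$
where $W_*:=I((g_*-1)u_*)$ and $\mathcal VW:=I((g_*-1)\mathcal RI^nW)$.

By (6), (16), and (18),
$$|W_*|\le6,\qquad|\mathcal VW(t')|\le2\Lambda^nI^n|W|(t').\tag{20}$$
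Hence $\mathcal V^j$ has norm at most $(2\Lambda^nt^n)^j/(nj)!$ on $C[0,t]$. The Neumann series for (19) converges for every $\zeta$. It gives the unique solution, which is an entire function of $\zeta$ with values in $C[0,t]$.

By causality and uniqueness, the solutions of (9) for different $t$ are restrictions of one another. Also,
$$W(t')=e^{-\gamma(t-t')}Y_\lambda(t').$$
Taking $t=2$ proves the analyticity and boundedness of $Y_\lambda$. Evaluating (19) at $t'=t$ and using (20) proves (b).

If $\zeta\in[0,1]$, then $g_\lambda$ is admissible on $[0,t]$. By uniqueness, $u_\lambda$ is the corresponding run. Since $\zeta Y_\lambda(t)=I((g_\lambda-1)u_\lambda)(t)$, (6) and (16) prove (a). The case $t=0$ is trivial because $Y_\lambda(0)=0$. □

### B. Proof of Lemma 3

All estimates are on $[0,T]$.

**Design D1.** By (13), $\dot\sigma=-g\sigma+\varphi$ with $\varphi=w+\ell-g\delta$. Since $g\ge1$, we have $|\varphi|\le gE$. Hence $|\sigma|\le E$ and $|\dot\sigma|\le2\rho E$.

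**Design D2.** Let $a=gk$, $b=a/\omega$, $p=\sigma/(s+k)$, and $\psi=\dot p=\sigma-kp$. By (13),
$$\dot\sigma=-ap-b\sigma+\varphi,\qquad\varphi=w+\ell-b(\omega\Delta+\delta),\qquad|\varphi|\le(1+b)E.$$
Since $1\le k\le\omega$, $k\le a\le\omega^2$, and $\gamma\le k/3$, we have almost everywhere
$$b\le\sqrt a\le\omega,\qquad bk\le a,\qquad|\dot a|\le ka/3,\qquad|\dot b|\le kb/3.$$

Define
$$V=\tfrac12\sigma^2+\tfrac12\psi^2+\big(a+\tfrac12bk\big)p^2+\tfrac12bp\psi,\qquad Z^2=\sigma^2+\psi^2+ap^2,\quad Z\ge0.$$
Then $Z^2/4\le V\le7Z^2/4$. Differentiating and substituting $\sigma=\psi+kp$ in the cross terms gives
$$\begin{aligned}\dot V={}&-b\sigma^2-\big(k+\tfrac b2\big)(\psi^2+ap^2)-\tfrac12b^2kp^2+\big(\dot a+\tfrac12k\dot b\big)p^2\\&+\tfrac12(\dot b-bk-b^2)p\psi+\big(\sigma+\psi+\tfrac12bp\big)\varphi.\end{aligned}$$
The fourth term is at most $\frac k2ap^2$. The fifth is at most $(\frac k3+\frac b4)(\psi^2+ap^2)$, and the last is at most $\frac32Z|\varphi|$.

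Moreover, $\sigma^2\le2\psi^2+2k^2p^2$ implies $Z^2\le3k(\psi^2+ap^2)$. Therefore
$$\dot V\le-b\sigma^2-\frac{k+b}6(\psi^2+ap^2)+\frac32Z|\varphi|\le-\frac{1+b}{18}\,Z\,(Z-27E).$$
Since $V(0)=0$, it follows that $V\le\frac74(27E)^2$, and so $Z\le72E$. Hence $|\sigma|\le72E$ and
$$|\dot\sigma|\le(\sqrt a+b)Z+(1+b)E\le146\,\omega E.$$

**Design D3.** Since $2\gamma L\le2/7<\ln(4/3)$, any two values of $g$ on $[t_j,t_{j+1}]$ differ by a factor of at most $4/3$. Put $\kappa_j=g(t_j)/\hat g_j$.

We first analyze the gain estimate. The finite difference of $e_1$ in $\hat\kappa_j$ equals
$$\int_{[0,h]^\nu}e_1^{(\nu)}(t_j+\theta_1+\dots+\theta_\nu)\,d\theta,\qquad e_1^{(\nu)}=gu+w.$$
Thus $\hat\kappa_j$ differs from a weighted mean $\bar\kappa_j$ of $g/\hat g_j$ over $[t_j,t_j+L]$ by at most
$$L+\nu2^\nu\mu h^{-n}\le\frac1{60}+2\nu\cdot1800^{-n}<\frac18.$$
There are two cases.

- If $\hat\kappa_j\le1/4$, then $\bar\kappa_j\le3/8$. Hence $\frac32\kappa_j\le\kappa_{j+1}\le2\cdot\frac43\cdot\frac38=1$.
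- If $\hat\kappa_j>1/4$, then $\bar\kappa_j\ge1/8$. Hence $\frac3{64}\le\kappa_{j+1}\le\frac23\kappa_j$.

Since $1/\rho\le\kappa_0\le1$, induction gives
$$\min\Big\{\frac{(3/2)^j}\rho,\ \frac3{64}\Big\}\le\kappa_j\le1.\tag{21}$$

We next bound $\sigma_j:=\sigma(t_j)$. Let $\kappa'_j$ and $\kappa''_j$ be the means of $g/\hat g_j$ over the two halves of $[t_j,t_{j+1}]$. Then
$$\tfrac34\kappa_j\le\kappa''_j\le\tfrac43,\qquad|\kappa'_j-\kappa''_j|\le\tfrac13\kappa''_j.$$
Integrating (13) over one period gives
$$\sigma_{j+1}=(1-\kappa''_j)\sigma_j+(\kappa'_j-\kappa''_j)-\kappa''_j\delta(t_j)+\int_{t_j}^{t_{j+1}}(w+\ell).$$
Since $|1-\kappa''_j|\le1-\kappa''_j/2$, for $t_{j+1}\le T$ we obtain
$$|\sigma_{j+1}|\le\big(1-\tfrac12\kappa''_j\big)|\sigma_j|+(\kappa''_j+2L)E.\tag{22}$$

For $j\le J$, induction in (22) gives $|\sigma_j|\le(2+2Lj)E\le3E$. For $j\ge J$, (21) gives $\kappa''_j\ge9/256>2L$, so (22) preserves the bound $|\sigma_j|\le4E$.

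It follows that $|gu|\le\frac{20}3\omega E$, and (13) gives $|\dot\sigma|\le8\omega E$. Between the sampling instants, $|\sigma|\le4E+2L\cdot8\omega E=20E$. □

### C. Proof of Corollary 1

Here $C$ denotes constants that depend only on $\nu$ and the data of Assumption 2. The nominal trajectory is bounded. As long as $\|x-\bar x\|\le1$, the state $z$ is bounded as well. Choose $M\ge1$ that bounds $|f|$ and $|\bar a|$ during this time.

Let $\Omega$ be $\Omega_{\rm all}$ or $\Omega_{\rm lin}$. We may assume $\mu=c_1\varepsilon/\Omega^n$. Put $h=(\mu/M)^{1/\nu}$. Since $\Omega\ge M/\varepsilon$, we have $Mh\le c_1^{1/\nu}\varepsilon$, so $h/\varepsilon$ is small when $c_1$ is.

Apply $u=0$ on $[0,h]$. On this interval, $\|x-\bar x\|\le Ch$ and $|y^{(\nu)}|\le M$. Interpolate $y+v$ at $\nu$ equally spaced points of $[0,h]$ by a polynomial of degree at most $n$. Let $\hat x$ consist of its derivatives of orders $0,\dots,n$ at $h$. Taylor's formula and $Mh^\nu=\mu$ give
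$$|\hat x_i-x_i(h)|\le C\mu h^{1-i}\le Ch.$$

At time $h$, start a copy $\chi^{\rm c}=[x^{\rm c};\vartheta^{\rm c}]$ of (2) from $[\hat x;\bar\vartheta(0)]$. Since $\mathbf A$ is Hurwitz, $\|\chi^{\rm c}-\bar\chi\|\le Ch$ for all $t\ge h$.

For the analysis only, let $\pi$ be the Hermite polynomial of degree at most $2\nu-1$ on $[h,2h]$ with
$$\pi^{(i-1)}(h)=x_i(h)-\hat x_i,\qquad\pi^{(i-1)}(2h)=0,\qquad i=1,\dots,\nu.$$
Extend it by zero after $2h$. By scaling, $|\pi^{(i)}|\le C\mu h^{-i}$ for $0\le i\le\nu$.

Now redefine $e_1:=y-x^{\rm c}_1-\pi$. From time $h$, its vector of derivatives satisfies (3) with zero initial state and $|w|\le CM$. The available signal is
$$y+v-x^{\rm c}_1=e_1+(v+\pi),$$
whose noise is at most $C\mu$.

Apply the designs of Theorem 1 with tolerance $\varepsilon/2$ and perturbation bound $CM$. This changes $\Omega$ by at most a constant factor, so the noise $C\mu$ is affordable when $c_1$ is small. Reducing $c_1$ further if necessary,
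$$\|x-\bar x\|\le\frac\varepsilon2+Ch\le\varepsilon<1.$$
The boundary $\|x-\bar x\|=1$ is therefore never reached, and the estimate holds for all $t\ge0$. The initialization is affine in the measurement, so the controller is linear when D1 or D2 is used. □
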